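# Randomized Solutions to Convex Programs with Multiple Chance Constraints from Shared Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach replaces the chance constraints of an optimization program by finitely many sampled constraints. Schildbach, Fagiano and Morari showed that the sample size of each chance constraint is governed by its `support rank', provided that every constraint receives its own independent samples. For $N$ constraints of support rank $\rho$ and violation level $\varepsilon$, the total number of samples is then of order $N\rho/\varepsilon$.

This paper shows that all constraints can share one pool of samples, whose size is only logarithmic in $N$. A weighted average of polynomially many scenario solutions satisfies each chance constraint with confidence $1-\theta$ after
$$O\Big(\frac{\rho\log^3(2\rho)\log(2N\rho)+\log(1/\theta)}{\varepsilon}\Big)$$
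samples in total. The constraints may be arbitrary convex functions, and no margin or non-degeneracy condition is needed. For every fixed $\rho\ge3$ this order is optimal among all methods, and for growing $\rho$ it is optimal up to a power of $\log\rho$. In contrast, the ordinary scenario solution can require order $N/\varepsilon$ shared samples already for $\rho=2$.

## 1 Introduction

Large decision problems often have many uncertain constraints, each involving few variables. One observation of the uncertainty, such as one day of recorded demands, typically carries information about all of these constraints. This paper studies how many observations are needed to satisfy each constraint with high probability.

### 1.1 Chance-Constrained Optimization

Let $\mathbb X\subset\mathbb R^d$ be compact and convex, and let $\delta\in\Delta$ be a random variable of unknown distribution. The program with multiple chance constraints (MCP) is
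$$\min_{x\in\mathbb X}\ c^{\mathrm T}x\qquad\text{s.t.}\quad V_i(x):=\Pr[f_i(x,\delta)>0]\le\varepsilon_i,\quad i=1,\dots,N, \tag{1.1}$$
where $\varepsilon_i\in(0,1)$ and the $f_i$ are convex in $x$. The *support rank* $\rho_i$ is the number of directions on which $f_i$ depends. Write $\rho=\max_i\rho_i$, and let $\bar d\le\min\{d,N\rho\}$ be the support rank of all constraints taken together.

### 1.2 The Scenario Approach

The classic theory [2, 3] merges the constraints into one and imposes it for each sample. Combined with the support rank, it prescribes order $(\bar d+\log(1/\theta))/\varepsilon$ samples for level $\varepsilon$ and confidence $1-\theta$. It then controls even the joint violation probability, which is more than (1.1) requires.

Schildbach, Fagiano and Morari [1] instead draw $K_i$ samples for constraint $i$, independently across constraints. Their Sampling Theorem [1, Thm. 4.1] states that the resulting solution $x^\star$ satisfies
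$$\Pr[V_i(x^\star)>\varepsilon_i]\le\sum_{j=0}^{\rho_i-1}\binom{K_i}{j}\varepsilon_i^j(1-\varepsilon_i)^{K_i-j}. \tag{1.2}$$
Each $K_i$ is small, but $\sum_iK_i$ observations are consumed. In the largest example of [1] this sum is $500\cdot2{,}311$, about ten times the $115{,}786$ observations of the classic approach.

Later work has sharpened the dimension bounds for structured uncertainty [4] and optimized the grouping of constraints [5]. The closest recent results are the collective certificates of Garatti et al. [6] and the mixed-moment laws of Calafiore [7]. Both treat individual risks by means of one independent data set per constraint, so the amount of data remains proportional to $N$. Bounds based on the observed number of support samples [8, 9] apply to a shared data set, but that number can be as large as $\bar d$.

Samples can be shared efficiently under additional hypotheses, such as a bounded VC dimension [10], or Lipschitz constraints tightened by a margin [11]. A bounded support rank implies neither. For instance, convex constraints in the plane have infinite VC dimension.

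### 1.3 Novel Contributions

The main result (Theorem 4.1) removes the independence between the samples of different constraints. For fixed confidence and a common level $\varepsilon$, it lowers the total sample size from order $\bar d/\varepsilon$, the best of the general a priori bounds above, to order
$$\rho\log^3(2\rho)\log(2\bar d)/\varepsilon .$$
The cost of the solution is at most that of the ordinary scenario solution on the same data. Theorem 5.1 shows that a product of the rank and a logarithm is unavoidable. Proposition 6.1 shows that the ordinary scenario solution cannot achieve this rate, so a different solution is necessary.

The new solution is a weighted form of bagging [12]. Aggregation by deep points has been used before for independent subsamples [13], whereas the subsamples here overlap heavily. The weights come from Forster's transform [14] and leverage score reweighting [15]. Other borrowed arguments are credited where they occur. The central new step is the Covering Lemma (Lemma 3.6).

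The improvement concerns the order of growth. The absolute constants in the proof are very large, and (1.2) remains numerically preferable for problems of moderate size.

### 1.4 Organization of the Paper

Section 2 states the assumptions and defines the solution. Section 3 studies the geometry of the solutions of subsampled programs. Section 4 proves the main theorem, and Section 5 the lower bound. Section 6 compares the methods on an example. Standard tools are collected in Appendix A.

## 2 Problem Formulation

This section fixes the setting and describes the method. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants that may change between occurrences. As in [1], all events considered are assumed measurable.

### 2.1 Assumptions and Support Rank

**Assumption 2.1 (Convexity).** Each $f_i(\cdot,\delta):\mathbb R^d\to\mathbb R$ is convex.

**Assumption 2.2 (Feasibility).** For any finite number of independent samples of $\delta$, almost surely some point of $\mathbb X$ satisfies all $N$ constraints for all of these samples.

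Ties between optimal points are broken lexicographically. Following [1], let $L_i$ be the largest linear subspace such that $f_i(x+\xi,\delta)=f_i(x,\delta)$ for all $\xi\in L_i$, all $x$ and all $\delta$. Then
$$\rho_i=d-\dim L_i,\qquad \bar d=d-\dim\textstyle\bigcap_iL_i .$$
Assume $\rho\ge1$. Fix linear maps $P_i:\mathbb R^d\to\mathbb R^\rho$ with kernel $L_i$, and $P:\mathbb R^d\to\mathbb R^{\bar d}$ with kernel $\bigcap_iL_i$. Note that $P_ix$ is a linear function of $Px$.

### 2.2 The Shared Scenario Programs

Put $b_i=\lceil1/\varepsilon_i\rceil$. Draw i.i.d. samples $\delta^{(k,l)}$, arranged in $n$ *blocks* $k=1,\dots,n$ of length $\max_ib_i$. For a set $S$ of blocks, let $x_S$ be the solution of
$$\min_{x\in\mathbb X}\ c^{\mathrm T}x\qquad\text{s.t.}\quad f_i(x,\delta^{(k,l)})\le0\quad\forall\,k\in S,\ l\in[b_i],\ i\in[N]. \tag{2.1}$$
Constraint $i$ has access to $K_i=nb_i$ samples. The total number of samples is $K=\max_iK_i$.

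### 2.3 The Averaged Solution

The weights of the average are chosen so that no single term dominates in any direction.

**Definition 2.3 (Balanced Weights).** Weights $w_1,\dots,w_M\ge0$, not all zero, are *balanced* for $v_1,\dots,v_M\in\mathbb R^s$ if
$$(w_ma^{\mathrm T}v_m)^2\le\frac{2s}{M}\sum_{l=1}^M(w_la^{\mathrm T}v_l)^2\qquad\forall\,a\in\mathbb R^s,\ m\in[M]. \tag{2.2}$$

The next fact is known [15]; a proof is included for completeness.

**Lemma 2.4 (Existence).** *Balanced weights always exist.*

*Proof.* Put $\alpha=2s/M$. For $\lambda>0$ and $\sigma\in(0,1]^M$ let $A=\lambda I+\sum_m\sigma_mv_mv_m^{\mathrm T}$. The function $\log\det A-\alpha\sum_m\log\sigma_m$ diverges as any $\sigma_m\to0$, so it has a minimizer. There the numbers $\ell_m=\sigma_mv_m^{\mathrm T}A^{-1}v_m$ satisfy $\ell_m\le\alpha$, with equality if $\sigma_m<1$. Since $\sum_m\ell_m\le s$, at least half of the $\sigma_m$ equal one. By Cauchy–Schwarz, $\sigma_m(a^{\mathrm T}v_m)^2\le\alpha\,a^{\mathrm T}Aa$. Take a limit point $\sigma$ as $\lambda\to0$ and set $w_m=\sqrt{\sigma_m}$. ∎

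Fix an absolute constant $p_0\in(0,1/2]$ such that
$$400\,u^{1/4}\log(2/u)\le1\qquad\forall\,u\in(0,p_0], \tag{2.3}$$
and define
$$r=\rho+1,\qquad\Lambda=\log(2r),\qquad p=p_0\Lambda^{-4/3},\qquad q=p^{5/4}.$$

**Definition 2.5 (Averaged Solution).** Independently of the data, draw independent sets $S_1,\dots,S_M\subset[n]$, each containing every block independently with probability $q$. Let $w$ be balanced for the vectors $(Px_{S_m},1)\in\mathbb R^{\bar d+1}$. The *averaged solution* is
$$\hat x=\frac{\sum_mw_mx_{S_m}}{\sum_mw_m}.$$

**Remark 2.6 (Computation).** For nonzero $v_m\in\mathbb R^s$, the strongly polynomial algorithm of [16] finds a subspace $E\ne\{0\}$ containing at least a fraction $\dim E/s$ of the vectors. It also finds an invertible map $A$ on $E$ such that the unit vectors $Av_m/\|Av_m\|_2$, $v_m\in E$, have second moment at least $I/(2\dim E)$. The weights $w_m=1/\|Av_m\|_2$ for $v_m\in E$, and $w_m=0$ otherwise, are then balanced.

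## 3 Structural Properties of the Subsampled Solutions

This section concerns an arbitrary family of nonzero vectors $y_S\in\mathbb R^r$, indexed by the subsets $S$ of $U=[2n]$. In Section 4 these will be the vectors $(P_ix_S,1)$, for the observed blocks together with $n$ fictitious ones.

Set
$$\gamma=\frac1{16(\bar d+1)},\qquad\tau=\gamma^3,\qquad\eta=\tau^{48},\qquad t=\big\lceil8p^{-3/2}\log(1/\tau)\big\rceil .$$
Then $\gamma\le1/(16r)$, and $t$ is of order $\Lambda^2\log(1/\gamma)$. Throughout the section it is assumed that
$$n\ge C_1r\Lambda t, \tag{3.1}$$
where $C_1$ is a sufficiently large absolute constant. The constants $C$ in this section do not depend on $C_1$.

### 3.1 Central Points and Deep Points

For $\pi\in[0,1]^U$, let $S$ contain each $k$ independently with probability $\pi_k$. Denote the corresponding expectation by $\mathbb E_\pi$ and the law of $y_S$ by $\nu_\pi$. The letter $D$ always denotes an $n$-element subset of $U$. For $\pi=q\mathbf 1_D$ the notation is shortened to $\mathbb E_D$ and $\nu_D$.

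**Definition 3.1 (Central, Deep, Missed).** Let $z\in\mathbb R^r\setminus\{0\}$.

(a) The point $z$ is *central* for $D$ if there is a subspace $E\ni z$, with an inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, such that
$$\nu_D\{y\in E:\langle a,y\rangle\ge\gamma|y|\}\ge\gamma\quad\text{for all unit }a\in E\text{ with }\langle a,z\rangle\ge0. \tag{3.2}$$

(b) It is *deep* for $D$ if $\nu_D\{y:a^{\mathrm T}y>0\}\ge\gamma/2$ whenever $a^{\mathrm T}z>0$.

(c) It *misses* $k\in U$ if it lies outside the convex cone generated by $\{y_S:k\in S\subset U\}$.

All three properties are invariant under positive scaling of $z$.

Let $\mathcal Q$ be the class of intersections of at most four sets of the form $\{h\ge0\}$ or $\{h>0\}$, where $h$ is a polynomial of degree at most two on $\mathbb R^r$. Its VC dimension is at most $Cr^2$. A subspace is described by one quadratic inequality, so the sets in (3.2) belong to $\mathcal Q$.

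**Lemma 3.2 (Centrality).** *Let $y_1,\dots,y_M$ be nonzero vectors such that every set in $\mathcal Q$ containing at least $2\gamma M$ of them has $\nu_D$-mass at least $\gamma$. Suppose that $v_m=w_my_m$, with $w_m\ge0$, satisfy*
$$(a^{\mathrm T}v_m)^2\le\frac\kappa M\sum_l(a^{\mathrm T}v_l)^2\quad\forall\,a,m,\qquad\text{where }\kappa=2(\bar d+1).$$
*If $z=\sum_mv_m$ is nonzero, then it is central for $D$.*

*Proof.* Give $E=\operatorname{span}\{v_m\}$ the inner product for which $\frac1M\sum_m\langle a,v_m\rangle^2=|a|^2$ on $E$. The hypothesis yields $|v_m|\le\sqrt\kappa$.

Let $|a|=1$ and $\langle a,z\rangle\ge0$, and put $Y=\langle a,v_m\rangle$ for a uniformly random $m$. Then $\mathbb EY\ge0$, $\mathbb EY^2=1$ and $|Y|\le\sqrt\kappa$. Hence $\mathbb EY^+\ge\frac12\mathbb E|Y|\ge1/(2\sqrt\kappa)$, and therefore
$$\Pr\big[Y\ge1/(4\sqrt\kappa)\big]\ge1/(4\kappa)=2\gamma .$$
For each such $m$ one has $w_m>0$ and $\langle a,v_m\rangle\ge\gamma|v_m|$. So the set in (3.2) contains at least $2\gamma M$ of the $y_m$. ∎

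### 3.2 The Depth Lemma

A deep point is compatible with most of the observed blocks. The proof applies to separating hyperplanes an argument from $\ell_1$ subspace embeddings [17, 18].

**Lemma 3.3 (Depth).** *A point that is deep for $D$ misses fewer than $n/8$ elements of $D$.*

*Proof.* Suppose that a deep point $z$ misses $m\ge n/8$ elements of $D$, labelled $1,\dots,m$. Finitely generated cones are closed, so there are $a_k$ with $a_k^{\mathrm T}z>0$ and $a_k^{\mathrm T}y_S\le0$ whenever $k\in S$. Take balanced weights $w_k$ for $a_1,\dots,a_m$. Let $\Pi$ be the orthogonal projection onto
$$H=\{(w_ka_k^{\mathrm T}y)_{k\le m}:y\in\mathbb R^r\}.$$
By (2.2), $\Pi_{kk}\le\alpha:=2r/m$. Consequently $|\Pi_{jk}|\le\alpha$ and $\sum_k\Pi_{jk}^2\le\alpha$.

Draw $S$ according to $q\mathbf 1_D$, put $\xi_k=\mathbf 1[k\in S]$, and define
$$X=\max\Big\{\sum_k(q-\xi_k)\phi_k^+:\ \phi\in H,\ \|\phi\|_1\le1\Big\}.$$
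Apply the definition of depth to $\sum_kw_ka_k$. With probability at least $\gamma/2$, the vector $\phi=(w_ka_k^{\mathrm T}y_S)_k$ has positive sum. Its entries with $\xi_k=1$ are non-positive. Normalizing it shows that $\Pr[X\ge q/2]\ge\gamma/2$.

Let $\sigma_k$ be independent random signs. For $\phi\in H$ with $\|\phi\|_1\le1$,
$$\sum_k\sigma_k\xi_k\phi_k\le\max_j\Big|\sum_k\Pi_{jk}\sigma_k\xi_k\Big| .$$
Take $\lambda=1/(16\alpha)$. Symmetrization and contraction (A.2), together with $\cosh u-1\le u^2$ for $|u|\le1$, give
$$\mathbb Ee^{\lambda X}\le2\sum_j\prod_k\big(1+q(\cosh(2\lambda\Pi_{jk})-1)\big)\le2m\,e^{4q\lambda^2\alpha}.$$
By Markov's inequality,
$$\gamma/2\le2m\,e^{-q/(64\alpha)}\le2n\,e^{-qn/(1024r)}. \tag{3.3}$$

However, (3.1) gives $u:=qn/r\ge C_1p^{-1/4}\log(1/\gamma)$. Thus for large $C_1$,
$$\log(4n/\gamma)\le\log u+2\log(1/\gamma)+5p^{-1/4}\le\log u+7u/C_1<u/1024,$$
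which contradicts (3.3). ∎

### 3.3 The Thinning Lemma

The next aim is to reproduce selected features of $\nu_D$ from a small part of $D$. The first step bounds the total influence of the blocks on a matrix-valued function. It is a variant of the entropy argument behind Nayak's bound for quantum random access codes [19].

**Lemma 3.4 (Influences).** *Let $F(S)$ be symmetric $s\times s$ matrices with $0\preceq F\preceq I/\eta$ and $\mathbb E_\pi F\preceq I$. Let $A$ be a set of indices with $\pi_k=q$, and put*
$$G_k=\mathbb E_\pi[F\mid k\in S]-\mathbb E_\pi[F\mid k\notin S].$$
*Then, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,*
$$\sum_{k\in A}\min\{1,\|G_k\|_{\mathrm F}^2\}\le400\,s\log(1/\tau)/q .$$

*Proof.* For $k\in A$ set $T_k=G_k/\max\{1,\|G_k\|_{\mathrm F}\}$ and $X_k=(\mathbf 1[k\in S]-q)T_k$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$, one has $\log\mathbb E e^{X_k}\preceq\frac34q(1-q)T_k^2$. By (A.3), the matrix
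$$Z=\sum_{k\in A}\big(X_k-\tfrac34q(1-q)T_k^2\big)$$
therefore satisfies $\mathbb E\operatorname{tr}e^Z\le s$, and
$$\mathbb E\operatorname{tr}(FZ)\le\mathbb E\operatorname{tr}(F\log F-F)+s\le s\log(1/\eta)+s\le50s\log(1/\tau).$$
On the other hand, $\mathbb EF\preceq I$ implies
$$\mathbb E\operatorname{tr}(FZ)\ge q(1-q)\sum_{k\in A}\Big(\operatorname{tr}(G_kT_k)-\tfrac34\|T_k\|_{\mathrm F}^2\Big)\ge\frac q8\sum_{k\in A}\|T_k\|_{\mathrm F}^2 .$$
The claim follows because $\|T_k\|_{\mathrm F}^2=\min\{1,\|G_k\|_{\mathrm F}^2\}$. ∎

A *template* is a vector in $\{0,q,q/p\}^U$ with at most $10pn$ nonzero entries. For $R\subset U$, let $\pi^R$ be obtained from $\pi$ by setting the entries in $R$ to $q$.

**Lemma 3.5 (Thinning).** *For every $D$ there is a random vector $\pi$ with the following property. Let $F(S)$ be any symmetric $s\times s$ matrices with $0\preceq F\preceq I$ and $\mathbb E_DF\succeq\tau I$. Then with probability at least $1/2$, $\pi$ is a template and there is a set $R$ with $|R|\le st$ such that at least $s/2$ eigenvalues of $\mathbb E_{\pi^R}F$ are at least $\eta$.*

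The law of $\pi$ does not depend on $F$, whereas $R$ may.

*Proof.* Start from $q\mathbf 1_D$ and visit $n-\lceil pn\rceil$ elements of $D$, each chosen uniformly among the unvisited ones. Give each visited element an independent new value, equal to $q/p$ with probability $p$ and to $0$ otherwise. This defines $\pi$. Since $pn\ge1$, Markov's inequality shows that $\pi$ is a template with probability at least $7/8$.

To define $R$, run a second process $\pi'$ from $q\mathbf 1_D$ with the same random choices. Before each visit let $\Sigma=\eta I+\mathbb E_{\pi'}F$. Form the matrices $G_k$ of Lemma 3.4 for $\Sigma^{-1/2}F\Sigma^{-1/2}$ under $\pi'$. If the visited element has $\|G_k\|_{\mathrm F}>1$, put it into $R$ and leave its entry at $q$. Otherwise adopt its new value. The final vector is $\pi^R$.

When $u$ elements are unvisited, Lemma 3.4 bounds the conditional mean of $\min\{1,\|G_k\|_{\mathrm F}^2\}$ for the next element by $400s\log(1/\tau)/(qu)$. The sum of $1/u$ over all visits is at most $\log(1/p)$. Hence (2.3) gives
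$$\mathbb E\sum_{\text{visits}}\min\{1,\|G_k\|_{\mathrm F}^2\}\le p^{-3/2}s\log(1/\tau). \tag{3.4}$$
In particular, $|R|\le st$ with probability at least $7/8$.

An adopted value changes $\pi'_k$ by an amount $h$ with $\mathbb Eh=0$, $\mathbb Eh^2\le q^2/p=p^{3/2}$ and $|h|\le1/2$. Since $\mathbb E_{\pi'}F$ is affine in $\pi'_k$, the quantity $\log\det\Sigma$ changes by
$$\log\det(I+hG_k)\ge h\operatorname{tr}G_k-h^2\|G_k\|_{\mathrm F}^2 .$$
By (3.4), its expected total decrease is at most $s\log(1/\tau)$. Initially $\Sigma\succeq\tau I$, and always $\Sigma\preceq2I$. So the final value of $\log\det(2\Sigma^{-1})$ is non-negative and has mean at most $3s\log(1/\tau)$.

With probability at least $7/8$, this value is at most $24s\log(1/\tau)=\frac s2\log(1/\eta)$. Every eigenvalue of $\mathbb E_{\pi^R}F$ below $\eta$ contributes more than $\log(1/\eta)$ to it, and the others contribute non-negatively. Thus at most $s/2$ eigenvalues are below $\eta$. The three events hold together with probability at least $5/8$. ∎

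### 3.4 The Covering Lemma

There are almost $4^n$ choices of $D$. The following lemma covers all of their central points by far fewer sets, called *cells*. The difficulty is that the vectors $y_S$ can have arbitrarily different scales, so that no fixed grid will do.

**Lemma 3.6 (Covering).** *There is a family $\mathcal Z$ of at most $e^{n/64}$ non-empty subsets of $\mathbb R^r\setminus\{0\}$, depending only on $(y_S)_{S\subset U}$, with the following property. If $z$ is central for some $D$, then $z$ belongs to a cell $Z\in\mathcal Z$ all of whose points are deep for $D$.*

*Proof.* Put
$$J=\lceil2\log_2r\rceil\le3\Lambda,\qquad\chi=\eta^{2J}/2,\qquad\beta=\gamma\sqrt\chi/(8r).$$
Then $\log(1/\beta)\le Ct$. For every $\pi$, use (A.1) to fix a set $\mathcal N(\pi)$ in the support of $\nu_\pi$ that meets each member of $\mathcal Q$ of $\nu_\pi$-mass at least $\chi$. Its size can be taken to be at most $\beta^{-C}$. These nets are chosen without reference to $D$.

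Now let $z$ be central for $D$, with $E$ and its inner product as in (3.2). Steps 1–3 construct a cell for $z$, and Step 4 counts the cells that can arise.

*Step 1: A basis of $E$.* In orthonormal coordinates of $E$, put $F(S)=y_Sy_S^{\mathrm T}/|y_S|^2$ if $y_S\in E$, and $F(S)=0$ otherwise. For every unit vector $a$, condition (3.2) applies to $a$ or to $-a$. Hence $\mathbb E_DF\succeq\tau I$.

Start with $E_0=E$. For $j=1,\dots,J$, apply Lemma 3.5 to the compression of $F$ to $E_{j-1}$. It provides a template $\pi_j$ and a set $R_j$. Put $\Sigma_j=\mathbb E_{\pi_j^{R_j}}F$. Let $W_j\subset E_{j-1}$ be spanned by the eigenvectors of the compression of $\Sigma_j$ with eigenvalue at least $\eta$. Let $E_j$ be the orthogonal complement of $W_j$ in $E_{j-1}$. If $E_{j-1}=\{0\}$, take $\pi_j=0$ and $R_j=\emptyset$.

The dimension at least halves in each round. Thus $E=W_1\oplus\dots\oplus W_J$ and $\sum_j|R_j|\le2rt$.

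Decompose a unit vector as $a=\sum_ja_j$ with $a_j\in W_j$, and let $\mu=\max_j\langle a,\Sigma_ja\rangle^{1/2}$. Since $\Sigma_j\preceq I$, the triangle inequality gives
$$\sqrt\eta\,|a_j|\le\mu+\sum_{l<j}|a_l| .$$
By induction, $1\le\sum_j|a_j|\le(1+\eta^{-1/2})^J\mu\le\eta^{-J}\mu$. So $\langle a,\Sigma_ja\rangle\ge2\chi$ for some $j$. The set $\{y\in E:\langle a,y\rangle^2\ge\chi|y|^2\}\in\mathcal Q$ then has $\nu_{\pi_j^{R_j}}$-mass at least $\chi$. For $Y=E\cap\bigcup_j\mathcal N(\pi_j^{R_j})$ it follows that
$$\max_{y\in Y}\frac{|\langle a,y\rangle|}{|y|}\ge\sqrt\chi\qquad\text{for all unit }a\in E. \tag{3.5}$$

In particular $Y$ spans $E$. Choose a basis $g_1,\dots,g_s\in Y$ for which the vectors $g_j/|g_j|$ span the largest volume. By Cramer's rule, each $y/|y|$ with $y\in Y$ has coordinates in $[-1,1]$ in this normalized basis. By (3.5), the corresponding coordinate functionals have norm at most $\chi^{-1/2}$.

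For $y=\sum_jy^jg_j\in E\setminus\{0\}$ and $u\in\mathbb R^s$ define
$$T_uy=(e^{u_j}y^j)_{j\le s},\qquad\psi_u(y)=T_uy/\|T_uy\|_\infty .$$
With $u^*_j=\log|g_j|$, the preceding bound reads
$$\sqrt\chi\,\|T_{u^*}y\|_\infty\le|y|. \tag{3.6}$$

*Step 2: The scales.* The vector $u^*$ has unbounded range, so it will be located relative to quantiles of $\nu_D$. For $j\ne l$ and $y\in E$ with $y^jy^l\ne0$, put $\varphi_{jl}(y)=\log|y^l/y^j|$.

Fix $j<l$ and write $\lambda=u_j^*-u_l^*$. Consider the smallest closed interval with left endpoint $\lambda$ whose preimage under $\varphi_{jl}$ has $\nu_D$-mass at least $\tau$, if there is one. Do the same for right endpoint $\lambda$. Over all pairs this gives fewer than $r^2$ preimages, all in $\mathcal Q$.

Apply Lemma 3.5 to the indicator function of each preimage, using the same $J$ independent copies of the random vector. For a given preimage, all copies fail with probability at most $2^{-J}\le r^{-2}$. Hence there are templates $\pi_1',\dots,\pi_J'$ such that
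$$Y'=E\cap\bigcup_{m\le J}\ \bigcup_{R\subset U,\ |R|\le t}\mathcal N\big((\pi_m')^R\big)$$
meets every one of the preimages.

Let $h=\beta\lceil\beta^{-1}\log(1/\beta)\rceil$. In $\mathbb R^s$ consider the hyperplanes
$$u_j-u_l=\varphi_{jl}(y')+m\beta,\qquad j<l,\quad y'\in Y',\quad m\in\mathbb Z,\quad|m\beta|\le h, \tag{3.7}$$
whenever $\varphi_{jl}(y')$ is defined. Let $\Omega$ be the face of this arrangement containing $u^*$. That is, $\Omega$ consists of the points with the same sign ($+$, $0$ or $-$) as $u^*$ for each hyperplane. The claim is that, for all nonzero $y\in E$ outside a set of $\nu_D$-mass at most $\gamma/2$,
$$\|\psi_u(y)-\psi_{u^*}(y)\|_\infty\le\beta\qquad\forall\,u\in\Omega. \tag{3.8}$$

To see this, fix $j<l$ and $u\in\Omega$, and put $\lambda'=u_j-u_l$. There are two cases.

- Some value of $\varphi_{jl}$ on $Y'$ is within $h$ of $\lambda$. Then (3.7) forces $|\lambda'-\lambda|\le\beta$.
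- Otherwise, let $\varphi^-<\lambda<\varphi^+$ be the nearest values of $\varphi_{jl}$ on $Y'$, taken as $-\infty$ or $+\infty$ if absent. Both $\lambda$ and $\lambda'$ lie in $(\varphi^-+h,\varphi^+-h)$. The preimages of $(\varphi^-,\lambda]$ and $[\lambda,\varphi^+)$ each have mass less than $\tau$, since otherwise they would meet $Y'$. For all remaining $y$ in the domain of $\varphi_{jl}$, the numbers $\lambda-\varphi_{jl}(y)$ and $\lambda'-\varphi_{jl}(y)$ are both at least $h$ or both at most $-h$.

The excluded sets have total mass at most $r^2\tau\le\gamma/2$. Outside them, passing from $u^*$ to $u$ changes each of the numbers $\min\{1,e^{\pm(u_j-u_l-\varphi_{jl}(y))}\}$ by at most $\beta$. The signs of the entries of $\psi_u(y)$ do not depend on $u$. For $y^j\ne0$,
$$|\psi_u(y)_j|=\min\Big\{1,\ \min_{l\ne j,\ y^l\ne0}e^{u_j-u_l-\varphi_{jl}(y)}\Big\}.$$
This proves (3.8).

*Step 3: The cell.* Choose $\zeta\in\beta\mathbb Z^s\cap[-1,1]^s$ with $\|\zeta-\psi_{u^*}(z)\|_\infty\le\beta$, and set
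$$Z=\{z'\in E\setminus\{0\}:\ \|\psi_u(z')-\zeta\|_\infty\le\beta\text{ for some }u\in\Omega\}.$$
Then $z\in Z$. It remains to show that every $z'\in Z$ is deep.

Let $u\in\Omega$ be a witness for $z'$, and take a linear functional that is positive at $z'$. After scaling, its restriction to $E$ is $y\mapsto a^{\mathrm T}T_uy$ with $\|a\|_1=1$. Thus $a^{\mathrm T}\psi_{u^*}(z)\ge-2\beta$. Let $e$ be a signed coordinate vector with $e^{\mathrm T}\psi_{u^*}(z)=1$, and put $a'=a+2\beta e$.

The functional $y\mapsto a'^{\mathrm T}T_{u^*}y$ is non-negative at $z$. Evaluating it at the vectors $g_j/|g_j|$ shows that its norm is at least $\|a'\|_\infty\ge1/(2r)$. By (3.2) and (3.6), on a subset of $E$ of mass at least $\gamma$,
$$a'^{\mathrm T}\psi_{u^*}(y)\ge\gamma\sqrt\chi/(2r)=4\beta .$$
There $a^{\mathrm T}\psi_{u^*}(y)\ge2\beta$. By (3.8), $a^{\mathrm T}\psi_u(y)\ge\beta>0$ on a set of mass at least $\gamma/2$. So $z'$ is deep.

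*Step 4: Counting.* Let $\mathcal Z$ consist of all cells obtained in this way. A cell is determined by the $2J$ templates, the sets $R_j$, the basis, the face $\Omega$ and the point $\zeta$. Neither $D$ nor the inner product is needed to recover it.

By (A.4) there are at most $(2/p)^{10pn}$ templates. The logarithm of the number of choices for $2J$ of them is therefore at most
$$60\Lambda p\log(2/p)\,n=60p_0^{3/4}p^{1/4}\log(2/p)\,n\le n/128,$$
where (2.3) was used. The remaining choices are bounded as follows, again by (A.4).

- The sets $R_j$ form a subset of $U\times[J]$ of size at most $2rt$. This leaves at most $(enJ/(rt))^{2rt}$ choices.
- The basis is a list of at most $r$ points from $J$ known nets. This leaves at most $(1+J\beta^{-C})^r$ choices.
- There are at most $H=r^2J(2en/t)^t\beta^{-C}$ hyperplanes in (3.7), and hence at most $(2H+1)^r$ faces.
- There are at most $(3/\beta)^r$ points $\zeta$.

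The product of these four numbers is at most $\exp(Crt\log(n/t))$. By (3.1),
$$\frac{Crt\log(n/t)}n\le\frac{C\log(C_1r\Lambda)}{C_1\Lambda}\le\frac{C(2+\log C_1)}{C_1}\le\frac1{128}$$
for large $C_1$. Altogether $|\mathcal Z|\le e^{n/64}$. ∎

## 4 Feasibility of the Averaged Solution

This section combines the preceding lemmas into the main theorem and then states the resulting sample sizes.

### 4.1 The Shared Sampling Theorem

**Theorem 4.1 (Shared Sampling Theorem).** *There is an absolute constant $C_0$ such that the following holds under Assumptions 2.1 and 2.2. Let $\theta\in(0,1)$ and*
$$n\ge C_0\Big(\rho\log^3(2\rho)\log(2\bar d)+\log\frac1\theta\Big),\qquad M\ge C_0\,\bar d\,\Big(\rho^2\log(2\bar d)+\log\frac1\theta\Big).$$
*Then $\hat x\in\mathbb X$ and $c^{\mathrm T}\hat x\le c^{\mathrm T}x_{[n]}$ almost surely, and*
$$\Pr[V_i(\hat x)>\varepsilon_i]\le\theta\qquad\text{for each }i=1,\dots,N.$$
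*The probability refers to the samples and to the sets $S_1,\dots,S_M$.*

*Proof.* Every $x_S$ with $S\subset[n]$ lies in $\mathbb X$ and solves a relaxation of the program for $[n]$. The first two claims follow by averaging.

Fix $i$, and note that (3.1) holds if $C_0$ is large. For the analysis, draw $n$ further independent blocks and put $y_S=(P_ix_S,1)$ for $S\subset U=[2n]$. Let $\hat z=(P_i\hat x,1)$, which is a positive multiple of $\sum_mw_my_{S_m}$.

First, condition on the observed blocks. The vectors $y_{S_m}$ are then independent draws from $\nu_{[n]}$. By (A.1), the first hypothesis of Lemma 3.2 holds with probability at least $1-\theta/2$. The second follows from (2.2), because $y_S$ is a linear image of $(Px_S,1)$. Hence it suffices to show $\Pr[\mathcal A]\le\theta/2$ for the event
$$\mathcal A=\{\hat z\text{ is central for }[n]\text{ and }V_i(\hat x)>\varepsilon_i\}.$$

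Second, suppose that $\hat z$ does not miss $k$. Comparing last coordinates shows that $P_i\hat x$ is a convex combination of points $P_ix_S$ with $k\in S$. By convexity and the definition of $L_i$, $f_i(\hat x,\delta^{(k,l)})\le0$ for all $l\le b_i$. In other words, $\hat z$ misses every block in which one of these inequalities fails.

The pair $(\hat x,\mathbf 1_{\mathcal A})$ is independent of the new blocks. On $\mathcal A$, each new block contains such a failure with conditional probability at least $1-(1-\varepsilon_i)^{b_i}>1/2$. So at least $n/2$ of them do, with conditional probability at least $1/2$. Define
$$\mathcal B_D=\{\text{some point that is central for }D\text{ misses at least }n/2\text{ elements of }U\}.$$
Then $\Pr[\mathcal A]\le2\Pr[\mathcal B_{[n]}]$.

Third, the blocks are i.i.d. and $x_S$ does not depend on their order. Thus $\Pr[\mathcal B_D]$ is the same for all $D$. It can be bounded by fixing all $2n$ blocks and choosing $D$ uniformly at random.

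Take the family $\mathcal Z$ of Lemma 3.6. In each cell $Z$ fix a point $z_Z$ that misses the largest number of elements of $U$. This choice does not depend on $D$. If $\mathcal B_D$ occurs, then some $z_Z$ misses at least $n/2$ elements of $U$ and is deep for $D$. By Lemma 3.3, fewer than $n/8$ of these elements lie in $D$.

For a fixed set of at least $n/2$ elements, the expected number in $D$ is at least $n/4$. By (A.5), fewer than $n/8$ lie in $D$ with probability at most $e^{-n/32}$. A union bound over the cells gives
$$\Pr[\mathcal A]\le2e^{n/64}e^{-n/32}=2e^{-n/64}\le\theta/2 .\qquad∎$$

**Remark 4.2 (Objective Value).** Any fixed point of $\mathbb X$ that satisfies all constraints almost surely is feasible for (2.1) with probability one. So $\hat x$, like the solution in [1], costs no more than the robust optimum. No constraint has been tightened.

### 4.2 Explicit Bounds on the Sample Size

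With $\varepsilon=\min_i\varepsilon_i$, Theorem 4.1 uses
$$K=O\Big(\frac1\varepsilon\Big[\rho\log^3(2\rho)\log\big(2\min\{d,N\rho\}\big)+\log\frac1\theta\Big]\Big) \tag{4.1}$$
samples in total. Replacing $\theta$ by $\theta/N$ makes $\hat x$ feasible for all constraints of (1.1) simultaneously, with confidence $1-\theta$. For bounded support rank this takes $O(\varepsilon^{-1}\log(2N/\theta))$ samples. With equal levels $\varepsilon_i$, the bound (1.2) prescribes this order for each of the $N$ constraints separately.

## 5 Lower Bounds on the Sample Size

This section shows that (4.1) is nearly optimal. The logarithmic factor is needed even though the guarantee concerns one constraint at a time.

**Theorem 5.1 (Lower Bound).** *Let $\rho\ge3$, $k=\lfloor\rho/3\rfloor$, $m=\lfloor\min\{N/8,d/k\}\rfloor\ge16$, and $\varepsilon,\theta\in(0,1/4]$. Consider all problems satisfying Assumptions 2.1 and 2.2 with $d$ variables and $N$ constraints of support rank at most $\rho$. Suppose that a possibly randomized method, given $\mathbb X$, the $f_i$ and $K$ samples, always returns $\hat x\in\mathbb X$ with $\Pr[V_i(\hat x)>\varepsilon]\le\theta$ for each $i$. Then*
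$$K\ge\max\Big\{\frac{k}{6\varepsilon}\log\frac m8,\ \frac1{3\varepsilon}\log\frac1{2\theta}\Big\}.$$

*Proof.* Unused variables are fixed at zero. Let $\mathbb X$ be a product of $k$ probability simplices with coordinates $x_{gl}$, where $g\in[k]$ and $l\in[m]$. The uncertainty is a subset of $[k]\times[m]$. With $W=m^6$, define
$$f_i(x,\delta)=\max\Big\{0,\ \max_{(g,j)\in\delta}\ \sum_{l=1}^mW^{il}x_{gl}\big(1-(l-j)^2\big)\Big\}.$$
This convex function depends only on the $3k$ sums $\sum_lW^{il}x_{gl}\,l^a$ with $a=0,1,2$. Its support rank is therefore at most $\rho$.

Choose hidden indices $j_1^*,\dots,j_k^*$ independently and uniformly from $[m]$. The pairs $(g,j_g^*)$ never belong to $\delta$. Every other pair belongs to it independently with probability $\alpha$, where $(1-\alpha)^{k/2}=1-2\varepsilon$. The vertex given by the hidden indices satisfies all constraints, so Assumption 2.2 holds.

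Say that $j$ *dominates* for $(i,g)$ if $W^{ij}\hat x_{gj}\ge m^3W^{il}\hat x_{gl}$ for all $l\ne j$. In that case $(g,j)\in\delta$ implies $f_i(\hat x,\delta)>0$.

For fixed $g$, consider the lines $u\mapsto ul+\log_W\hat x_{gl}$ with $\hat x_{gl}>0$. Their slopes are distinct integers, and their upper envelope has at most $m-1$ breakpoints. If $(i-\frac12,i+\frac12)$ contains no breakpoint, the top line exceeds all others at $i$ by at least $\frac12$, so its index dominates. For a uniformly random $i\in[N]$, a dominating index thus exists with probability at least $7/8$.

Suppose that $K\le k\log(m/8)/(6\varepsilon)$. Since $1-2\varepsilon\ge e^{-3\varepsilon}$, it follows that $(1-\alpha)^K\ge8/m$. Let $A_g$ be the set of $j$ for which $(g,j)$ occurs in no sample. Given the samples, $j_g^*$ is uniform on $A_g$. Moreover, $|A_g|-1$ is binomial with parameters $m-1$ and $(1-\alpha)^K$. So the probability that the dominating index equals $j_g^*$ is at most
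$$\mathbb E\frac1{|A_g|}\le\frac1{m(1-\alpha)^K}\le\frac18 .$$

Hence each $g$ has a dominating index different from $j_g^*$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least $k/2$ values of $g$. Then $V_i(\hat x)\ge1-(1-\alpha)^{k/2}=2\varepsilon$. Some fixed choice of $i$ and of the hidden indices therefore contradicts the guarantee.

For the second bound, let $\mathbb X=[0,1]$. With probability $1-2\varepsilon$ the constraints are void. Otherwise they read $|x-x^\circ|\le0$, for a hidden $x^\circ\in\{0,1\}$. All samples are void with probability $(1-2\varepsilon)^K$. For one of the two values of $x^\circ$, the method therefore fails with probability at least $\frac12e^{-3\varepsilon K}$. ∎

Since $\min\{d,N\rho\}\le C\rho m$, the bounds (4.1) and Theorem 5.1 differ by a factor $O(\log^4\rho)$, and by $O(\log^3\rho)$ if $m\ge\rho$. For every fixed $\rho\ge3$, in the range of Theorem 5.1, the optimal sample size is thus
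$$\Theta\Big(\frac{\log\min\{N,d\}+\log(1/\theta)}\varepsilon\Big).$$
Whether the powers of $\log\rho$ can be removed is left open.

## 6 Example: A Planar Constraint Coupled to Thresholds

This example shows why the ordinary scenario solution cannot be used with shared samples. The other constraints pass information about the sample to a constraint of rank two.

### 6.1 Problem Statement

Let $m=N-1\ge1$ and $\varepsilon\le1/4$. Choose distinct points $v_A$ on the unit circle, one for each $A\subset[m]$. The objective is to minimize $\sum_ju_j$ over
$$(u,v)\in\mathbb X=\operatorname{conv}\{(\mathbf 1_A,v_A):A\subset[m]\}\subset\mathbb R^m\times\mathbb R^2 .$$
The uncertainty equals each $j\in[m]$ with probability $4\varepsilon/m$, and equals $0$ otherwise. The constraint functions are
$$f_j=\mathbf 1[\delta=j]-u_j\quad(j\le m),\qquad f_N=\operatorname{dist}\big(v,\operatorname{conv}\{v_A:\delta\in A\}\big),$$
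with $f_N=0$ for $\delta=0$. All support ranks are at most two, and $(\mathbf 1_{[m]},v_{[m]})$ is always feasible.

### 6.2 Comparison of the Solutions

**Proposition 6.1 (Ordinary Solution with Shared Samples).** *If all constraints are imposed for the same $K\le(N-1)/(16\varepsilon)$ samples, then the scenario solution has $V_N\ge2\varepsilon$ with probability at least $1/2$.*

*Proof.* Let $A$ be the set of nonzero observed values. The point $(\mathbf 1_A,v_A)$ is feasible, and every feasible point has $u\ge\mathbf 1_A$. Since $\mathbf 1_A$ is a vertex of the cube, $(\mathbf 1_A,v_A)$ is the unique optimum. A point of the circle is not in the convex hull of other points of the circle, so $V_N=4\varepsilon(1-|A|/m)$. Finally, $\mathbb E|A|\le4\varepsilon K\le m/4$, and Markov's inequality completes the proof. ∎

The table lists the total sample sizes that the three theories prescribe for this problem, for confidence $1-\theta\ge3/4$ in each constraint. By Proposition 6.1, the term $N$ in the second row is necessary for that solution.

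| Method | Order of the total sample size |
|---|---|
| Scenario solution, independent multi-samples [1] | $N\log(1/\theta)/\varepsilon$ |
| Scenario solution, shared samples [3] | $(N+\log(1/\theta))/\varepsilon$ |
| Averaged solution, shared samples (Theorem 4.1) | $(\log N+\log(1/\theta))/\varepsilon$ |

## Appendix A: Standard Tools

**(A.1) VC classes** [20, 21]. Let a class of sets have VC dimension at most $v\ge1$, let $\nu$ be a finitely supported probability measure, and let $0<u\le1/2$. Some subset of the support, of size at most $Cvu^{-1}\log(1/u)$, meets every member of mass at least $u$. Moreover, let $M\ge Cu^{-1}(v\log(1/u)+\log(2/\theta))$ points be drawn independently from $\nu$. With probability at least $1-\theta/2$, every member containing at least $2uM$ of them has mass at least $u$.

**(A.2) Symmetrization and contraction** [22, Lem. 6.3, and Thm. 4.12 with the one-sided inequality in its proof]. Let $T\subset\mathbb R^m$ be bounded and $\lambda>0$. Let the Bernoulli($q$) variables $\xi_k$ and the random signs $\sigma_k$ all be independent. Then
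$$\mathbb E\exp\Big(\lambda\sup_{\phi\in T}\sum_k(q-\xi_k)\phi_k^+\Big)\le\mathbb E\exp\Big(2\lambda\sup_{\phi\in T}\sum_k\sigma_k\xi_k\phi_k\Big).$$

**(A.3) Trace inequalities.** For symmetric $Z$ and $F\succeq0$, Klein's inequality gives
$$\operatorname{tr}(FZ)\le\operatorname{tr}(F\log F-F)+\operatorname{tr}e^Z .$$
For a fixed symmetric $H$ and independent bounded symmetric $X_k$, Lieb's theorem gives, by iterating [23, Cor. 3.3],
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_kX_k\Big)\le\operatorname{tr}\exp\Big(H+\sum_k\log\mathbb Ee^{X_k}\Big).$$

**(A.4) Counting.** For $0<k\le m$, an $m$-element set has at most $(em/k)^k$ subsets of size at most $k$. An arrangement of $H$ hyperplanes in $\mathbb R^s$ has at most $(2H+1)^s$ faces of all dimensions.

**(A.5) Sampling without replacement** [24]. Among $n$ elements drawn uniformly without replacement, the number belonging to a fixed set falls below its mean by $un$ or more with probability at most $e^{-2u^2n}$.
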